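# A Water-Filling Threshold for Dimension Collapse under the Exact Minibatch Wasserstein Loss on Gaussian-Like Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models trained with an entropy regularized transport loss shrink towards the mean, and exact transport solvers have been proposed as the remedy. In training, however, the exact problem is solved on minibatches. We show that this alone can confine the learned distribution to a low-dimensional linear subspace.

We consider the quadratic cost, batch size $n$ and an unrestricted generator. The data have a strongly log-concave, log-smooth density, and each coordinate has conditional mean zero given the others. This includes Gaussians with an arbitrary spectrum. We prove that every local minimizer of the expected exact loss (a) vanishes identically in each coordinate whose scale is below a constant multiple of the reverse water-filling level at rate $\log n+O(\log\log n)$, computed without the leading coordinate, and (b) is nondegenerate on the coordinates above a constant multiple of the level at rate $\log n$. In sufficiently high ambient dimension, its support therefore spans $\Theta(\log n)$ dimensions for every power-law spectrum, and $2\sqrt{(\log n)/a}+O(1)$ dimensions for the spectrum $e^{-ak}$.

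For Gaussian data with many directions above the water level, we also show that global minimizers of the exact loss lose, in most directions, the same variance as under Sinkhorn with an explicit positive regularization.

## 1 INTRODUCTION

A common way to fit a generative model is to draw a batch of data, draw a batch from the model, and reduce the cost of transporting one to the other (Genevay et al., 2018). For batches $x_1,\dots,x_n$ and $y_1,\dots,y_n$ in $\mathbb R^d$, this cost is

$$
W_\epsilon(x,y)=\min_{\Gamma}\ \sum_{i,j}\Gamma_{ij}|x_i-y_j|^2+\epsilon\sum_{i,j}\Gamma_{ij}\log(n^2\Gamma_{ij}), \tag{1}
$$

where $\Gamma$ ranges over nonnegative matrices with all row and column sums equal to $1/n$. The case $\epsilon=0$ is the exact squared Wasserstein distance. The case $\epsilon>0$ is solved by the Sinkhorn algorithm (Cuturi, 2013). With data distribution $\mu$ and model distribution $\nu$, training is stochastic gradient descent on

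$$
F_{n,\epsilon}(\nu)=\mathbb E\,W_\epsilon(X_{1:n},Y_{1:n}),\qquad X_i\sim\mu,\quad Y_j\sim\nu\quad\text{independently.} \tag{2}
$$

Regularization is known to make the model shrink. If the batches are replaced by the full distributions and $\mu$ is Gaussian with eigenvalues $\lambda_k$, the optimal model has variances $(\lambda_k-\epsilon/2)_+$. This is the reverse water-filling formula of rate-distortion theory (Cover and Thomas, 2006); see Reshetova et al. (2024) for its role in generative models. Xie et al. (2018) developed the proximal solver IPOT to reach $\epsilon=0$ at the price of Sinkhorn, and argued that the exact loss removes the shrinkage.

Does it, when $n$ is finite? Minibatch Wasserstein gradients are biased (Bellemare et al., 2017), and the loss (2) does not vanish at $\nu=\mu$ (Fatras et al., 2020, 2021). Its minimizers have been studied as estimators (Bernton et al., 2019), and examples show that degenerate models can score better than the truth (Kwon et al., 2021; Stanczuk et al., 2021). Boïté et al. (2026) and Jeon (2026) obtain large-batch rates for semidiscrete problems. The former leave open a precise description of the regularization that batching induces. To our knowledge, none of this work identifies which directions of the data survive. Wasserstein training is known to select principal components when the generator is linear with a prescribed rank (Feizi et al., 2020), but there the low rank is imposed.

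In this paper we show that the exact loss selects a rank by itself. A matching of $n$ points carries $\log n$ nats of information, which suggests comparing each $\lambda_k$ with the water level at rate $\log n$. An information bound can make a variance small, but it does not make it zero, and it says little about local minimizers.

For the log-concave data of Section 2.1, we prove that every local minimizer is **exactly zero** in the directions below one threshold and is **nondegenerate** in those above another. Both statements hold for every $n\ge2$, every $d\ge 2$ and every spectrum. The thresholds agree up to a constant factor when enough directions lie above the water level, as they do for power-law and geometric spectra in high dimension.

For Gaussian data with many such directions, we also find the constant that governs most variances. With $\theta_n$ the water level, global minimizers of (2) behave as if the regularization were $\max\{\epsilon,2\theta_n\}$. In this setting, solving the transport problem more accurately than $\epsilon=2\theta_n$ does not reduce the shrinkage to leading order.

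## 2 PRELIMINARIES

We first fix the class of data and recall reverse water-filling. Throughout, $n,d\ge2$, logarithms are natural, and $x^{(k)}$ is the $k$-th coordinate of $x$.

### 2.1 Data Distributions and Minimizers

Let $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ with $\lambda_1\ge\dots\ge\lambda_d>0$, and let $\kappa\ge1$.

**Assumption A.** The law $\mu$ has density $\rho=e^{-U}$ with $U\in C^2(\mathbb R^d)$, and

$$
\Lambda^{-1}\preceq\nabla^2U\preceq\kappa\Lambda^{-1},\qquad \mathbb E\big[X^{(k)}\mid X^{(l)},\,l\ne k\big]=0\quad\text{for all }k.
$$

The Gaussian $N(0,\Lambda)$ satisfies this with $\kappa=1$. The second condition holds whenever the coordinates are independent and centered, and whenever $U$ is even in each coordinate.

The model $\nu$ ranges over all laws with finite second moment. We call $\nu$ a *local minimizer* if, for some $\eta>0$, the loss cannot be lowered by moving mass over distances at most $\eta$. This is local minimality in the $W_\infty$ distance. It includes global minimizers and $W_2$-local minimizers. Global minimizers exist, because the loss is weakly lower semicontinuous and its sublevel sets have bounded second moments.

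### 2.2 Reverse Water-Filling

For $\theta>0$ put

$$
R(\theta)=\frac12\sum_{k\ge1}\log_+\frac{\lambda_k}{\theta},\qquad R^-(\theta)=\frac12\sum_{k\ge2}\log_+\frac{\lambda_k}{\theta}.
$$

Here $R(\theta)$ is the rate needed to describe $N(0,\Lambda)$ with mean squared error $\min\{\lambda_k,\theta\}$ in coordinate $k$. Define the water levels $\theta_n$ and $\theta_n^-$ by

$$
R(\theta_n)=\log n,\qquad R^-(\theta_n^-)=\log n_*,\qquad n_*=224\sqrt\kappa\;n\log^2(8n). \tag{3}
$$

Suppose $m\ge2$ of the $\lambda_k$ exceed $\theta_n$. Since $R^-(\theta_ne^{-u})\ge R^-(\theta_n)+(m-1)u/2$ for $u\ge0$, we have

$$
\Big(\frac{n^2\,\theta_n}{n_*^2\,\lambda_1}\Big)^{1/(m-1)}\le\frac{\theta_n^-}{\theta_n}\le1 .
$$

For fixed $\kappa$, the two levels are therefore comparable once $m$ is at least of order $\log(\lambda_1/\theta_n)+\log\log(8n)$.

## 3 LEAVE-ONE-OUT CELLS AND TIES

In this section we construct the quantity that replaces the inverse temperature $2/\epsilon$ when $\epsilon=0$.

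Minimizing squared distance over matchings is the same as maximizing the sum of inner products, which we call the *value*. Fix distinct *sites* $y_1,\dots,y_n$, and draw only $N=n-1$ samples $X_1,\dots,X_N$ from $\mu$. Let $A_j$ be the best value of a matching between these samples and the sites other than $j$. The maximizing matching is almost surely unique. Put

$$
\ell_j(x)=\langle x,y_j\rangle+A_j,\qquad K_j=\{x:\ell_j(x)=\max_i\ell_i(x)\},\qquad p_j=\mu(K_j).
$$

A last sample $X_n$ is matched to the site of the cell in which it falls. Xu (2026) showed that cell masses constructed in this way have a Dirichlet law. Here this means that $(p_1,\dots,p_n)$ is uniform on the simplex, whatever the sites. Lemma A.1 proves the form we use.

In particular, the cells are full-dimensional polyhedra, so three of them meet only in codimension at least two. On $K_i\cap K_j$ define the measure

$$
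dw_{ij}=\frac{\rho\,d\mathcal H^{d-1}}{|y_i-y_j|},\qquad\text{with total mass }\bar w_{ij}.
$$

For $j\ge2$, let $b(j)$ be the index of the sample matched to site $1$ when site $j$ is omitted. If $X_n$ lies on $K_1\cap K_j$, then $X_n$ and $X_{b(j)}$ are tied as partners of site $1$.

Now let $\nu$ have no atoms, fix $y_1=y$, and draw $y_2,\dots,y_n$ independently from $\nu$. The *tie measure* $\Omega_y$ and the *tie density* $D(y)$ are

$$
\Omega_y(g)=n\,\mathbb E\sum_{j\ge2}\int g\big(x-X_{b(j)}\big)\,dw_{1j}(x),\qquad D(y)=\Omega_y(1). \tag{4}
$$

The argument has three parts. First-order optimality makes coordinate $k$ vanish as soon as $2\lambda_k\operatorname{ess\,sup}D<1$. Second-order optimality bounds the second moment of $\Omega_y$, so $D(y)$ can be large only if tied samples are very close to each other. It remains to rule this out, uniformly over the support of $\nu$.

A union bound over the $n-1$ possible rivals $X_{b(j)}$ would double the rate, from $\log n$ to $2\log n$. We avoid this loss by applying the Dirichlet law a second time, with the roles of data and model exchanged. It shows that any site has at most $1+\log n$ distinct rivals on average (Lemma B.6).

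## 4 THEORETICAL ANALYSIS

The first theorem shows that the exact loss shrinks every direction and deletes the weak ones.

**Theorem 4.1.** *Under Assumption A, let $\nu$ be a local minimizer of $F_{n,0}$ and let $Y\sim\nu$. Then*

$$
\lambda_k\le\frac{\theta_n^-}{22\kappa}\quad\Longrightarrow\quad Y^{(k)}=0\ \text{ almost surely.}
$$

*Moreover, for every $k$,*

$$
\operatorname{Var}Y^{(k)}\le\Big(\lambda_k-\frac{\theta_n^-}{264\kappa^2}\Big)_+ .
$$

The number of weak directions plays no role. They are deleted even if together they carry almost all the variance of the data. The next theorem is the converse.

**Theorem 4.2.** *Under Assumption A, let $\nu$ be a local minimizer of $F_{n,0}$ and let $Y\sim\nu$. If $\lambda_k\ge93\kappa^2\theta_n$, then $(Y^{(1)},\dots,Y^{(k)})$ has a nonsingular covariance matrix.*

The omission of $\lambda_1$ from $\theta_n^-$ is necessary. No local minimizer is supported on a line, however large $\lambda_1/\lambda_2$ is (Remark C.1).

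For Gaussian data and global minimizers we can locate most of the variances, for every $\epsilon$ at once.

**Theorem 4.3.** *Let $\mu=N(0,\Lambda)$, $n\ge3$ and $\epsilon\ge0$. Put*

$$
t=\max\{\theta_n,\epsilon/2\},\qquad r=\sum_k\Big(1-\frac t{\lambda_k}\Big)_+,\qquad L=\log\frac{e\lambda_1\log n}{t}.
$$

*Assume $t<\lambda_1$ and $r\ge576L$. If $Y$ is distributed as a global minimizer of $F_{n,\epsilon}$, then, for an absolute constant $C$,*

$$
\sum_{k=1}^d\left(\sqrt{\frac{\lambda_k-\operatorname{Var}Y^{(k)}}{\min\{\lambda_k,t\}}}-1\right)^2\le C\sqrt{rL}.
$$

The proofs are in the appendix.

## 5 EXAMPLES

In this section we evaluate the theorems for specific spectra.

### 5.1 Dimension of the Learned Distribution

**Corollary 5.1.** *Under Assumption A, let $\dim\nu$ be the dimension of the linear span of the support of a local minimizer of $F_{n,0}$.*

1. *If $\lambda_k=k^{-\alpha}$ with $\alpha>0$, then $\min\{d,\lfloor c\log n\rfloor\}\le\dim\nu\le C\log n$.*
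2. *If $\lambda_k=e^{-ak}$ with $a>0$, then $\big|\dim\nu-\min\{d,2\sqrt{(\log n)/a}\}\big|\le C$.*

*The constants $c,C>0$ depend only on $\kappa$ and on $\alpha$ or $a$.*

*Proof.* Theorem 4.1 applies to $k$ when $R^-(22\kappa\lambda_k)\ge\log n_*$. Theorem 4.2 applies when $R(\lambda_k/(93\kappa^2))\le\log n$. Comparing sums with integrals gives, in the two cases,

$$
R(x^{-\alpha})\le\tfrac\alpha2x,\qquad R^-(x^{-\alpha})\ge\tfrac\alpha2\big(x-2-2\log\tfrac x2\big),
$$

$$
R(e^{-ax})\le\tfrac a4x^2,\qquad R^-(e^{-ax})\ge\tfrac a4(x-2)^2 .
$$

The upper bounds hold for $x>0$ and the lower bounds for $2\le x\le d$. Substitute, and use $\sqrt{\log n_*}=\sqrt{\log n}+O(1)$. ∎

The bounds have content at practical batch sizes. Take $n=200$, the batch size of the MNIST experiment of Xie et al. (2018), and Gaussian data with $\lambda_1=\dots=\lambda_{30}=1$. Then $\theta_n^-\ge n_*^{-2/29}>0.362$, so every further direction of variance at most $1/61$ is lost completely. The generators in the experiments of Xie et al. have at most two latent dimensions, so they could not display this effect.

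### 5.2 When Exactness Stops Helping

Let $\mu$ be Gaussian with $\lambda_k=k^{-\alpha}$ and $d\ge(3/\alpha)\log n$, and let $n\to\infty$. Then $\theta_n\sim(\alpha/(2\log n))^\alpha$, and $(2/\alpha+o(1))\log n$ directions lie above this level.

If $\epsilon=O(\theta_n)$, Theorem 4.3 applies with $r\asymp\log n$ and $L\asymp\log\log n$. For any fixed $\delta>0$, all but $O(\sqrt{\log n\log\log n})$ directions therefore lose the variance

$$
(1\pm\delta)\min\big\{\lambda_k,\max\{\theta_n,\epsilon/2\}\big\}.
$$

This expression is the same for all $\epsilon\in[0,2\theta_n]$. After $T$ exact proximal steps with parameter $\beta$ from the uniform plan, the scheme of Xie et al. (2018) returns the entropic plan with $\epsilon=\beta/T$. At this precision, steps beyond $T=\beta/(2\theta_n)\asymp\beta\log^\alpha n$ have no effect on the variances of the minimizer.

## 6 CONCLUSION

Under Assumption A, an exact solver does not remove shrinkage. The batch size sets a water level, and every local minimizer deletes the directions that lie far enough below it.

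The two thresholds are not matched with a sharp constant. Exact collapse is proved only for $\epsilon=0$, and Theorem 4.3 only for Gaussian data. All the results concern minimizers over unrestricted models with fresh samples from $\mu$. We make no claim about the convergence of training or about a particular network class.

## References

Altschuler, J., Weed, J. and Rigollet, P. (2017). Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *NeurIPS*.

Balagué, D., Carrillo, J. A., Laurent, T. and Raoul, G. (2013). Dimensionality of local minimizers of the interaction energy. *Arch. Ration. Mech. Anal.* 209.

Bellemare, M. G. et al. (2017). The Cramer distance as a solution to biased Wasserstein gradients. arXiv:1705.10743.

Bernton, E., Jacob, P. E., Gerber, M. and Robert, C. P. (2019). On parameter estimation with the Wasserstein distance. *Inf. Inference* 8.

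Boïté, S., Delon, J. and Nadjahi, K. (2026). Expected batch optimal transport plans and consequences for flow matching. arXiv:2605.12174.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

Cover, T. M. and Thomas, J. A. (2006). *Elements of Information Theory*, 2nd ed. Wiley.

Cuturi, M. (2013). Sinkhorn distances: lightspeed computation of optimal transport. *NeurIPS*.

Fatras, K., Zine, Y., Flamary, R., Gribonval, R. and Courty, N. (2020). Learning with minibatch Wasserstein: asymptotic and gradient properties. *AISTATS*.

Fatras, K., Zine, Y., Majewski, S., Flamary, R., Gribonval, R. and Courty, N. (2021). Minibatch optimal transport distances; analysis and applications. arXiv:2101.01792.

Feizi, S., Farnia, F., Ginart, T. and Tse, D. (2020). Understanding GANs in the LQG setting. *IEEE J. Sel. Areas Inf. Theory* 1.

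Genevay, A., Peyré, G. and Cuturi, M. (2018). Learning generative models with Sinkhorn divergences. *AISTATS*.

Jeon, J. (2026). Sharp error asymptotics for expected batch optimal transport plans: the semidiscrete case. arXiv:2612.01230.

Kwon, D., Kim, Y., Montúfar, G. and Yang, I. (2021). Training Wasserstein GANs without gradient penalties. arXiv:2110.14150.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. *Lecture Notes in Math.* 1807.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

Reshetova, D., Bai, Y., Wu, X. and Özgür, A. (2024). Understanding entropic regularization in GANs. *J. Mach. Learn. Res.* 25.

Stanczuk, J., Etmann, C., Kreusser, L. M. and Schönlieb, C.-B. (2021). Wasserstein GANs work because they fail (to approximate the Wasserstein distance). arXiv:2103.01678.

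Xie, Y., Wang, X., Wang, R. and Zha, H. (2018). A fast proximal point method for computing exact Wasserstein distance. arXiv:1802.04307.

Xu, Y. (2026). Random matching between distinct distributions in two dimensions. arXiv:2610.40509.

---

# Appendix

## A Basic Tools

### A.1 The Dirichlet Law

The following law is the one identified by Xu (2026, Section 2.1). We include a proof because we also apply it to $\nu$, which need not have a density.

**Lemma A.1.** *Let $\xi,\xi^1,\xi^2,\dots$ be i.i.d. vectors in $\mathbb R^m$ such that $\xi_j-\xi_l$ has no atoms for $j\ne l$. Let $A_j$ be the maximum of $\sum_{s<m}\xi^s_{\sigma(s)}$ over bijections $\sigma$ onto $\{1,\dots,m\}\setminus\{j\}$. Put*

$$
p_j=\mathbb P\big(\xi_j+A_j=\max_l(\xi_l+A_l)\ \big|\ \xi^1,\dots,\xi^{m-1}\big).
$$

*Then $(p_1,\dots,p_m)$ is uniform on the simplex.*

*Proof.* For $k\in\mathbb Z^m$, let $f(k)$ be the best value of an assignment of the first $|k|=\sum_jk_j$ vectors that uses label $j$ exactly $k_j$ times. Set $f(k)=-\infty$ if some $k_j<0$. For $k$ with positive entries, define $p^k$ as above, with $f(k-e_j)$ in place of $A_j$.

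1. We have the exchange inequality
$$
f(k-e_j)+f(k+e_j-e_l-e_i)\le f(k-e_l)+f(k-e_i).
$$
It is trivial if $j\in\{l,i\}$ or if the left side is $-\infty$. Otherwise take optimal assignments $\alpha,\beta$ for the left side, and draw an arc $\alpha(s)\to\beta(s)$ for each $s$. Out-degree minus in-degree equals $e_l+e_i-2e_j$, so there is a directed path from $l$ to $j$. Exchanging $\alpha$ and $\beta$ along it gives assignments with loads $k-e_l$ and $k-e_i$ and the same total value.

2. Let $E_j$ be the event that $j$ maximizes $\xi^{|k|}_i+f(k-e_i)$ over $i$. On $E_j$, step 1 gives, for every $l$,
$$
f(k+e_j-e_l)=\max_i\big[\xi_i^{|k|}+f(k+e_j-e_l-e_i)\big]=\xi_j^{|k|}+f(k-e_l).
$$
Hence $p^{k+e_j}=p^k$ on $E_j$.

3. Ties have probability zero. So the optimal assignment with loads $k$ is unique, and $E_j$ is the event that it gives label $j$ to the last vector. Since $p^{k+e_j}$ is symmetric in $\xi^1,\dots,\xi^{|k|}$, exchangeability gives, for bounded $g$,
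$$
\mathbb E\big[p^k_j\,g(p^k)\big]=\mathbb E\big[\mathbf 1_{E_j}\,g(p^{k+e_j})\big]=\frac{k_j}{|k|}\,\mathbb E\,g(p^{k+e_j}).
$$
Iterating from $k=(1,\dots,1)$ yields
$$
\mathbb E\prod_jp_j^{a_j}=\frac{(m-1)!\prod_ja_j!}{(m-1+|a|)!}.
$$
These are the moments of the uniform law. ∎

With $H_m=\sum_{i\le m}1/i$, we will use the standard formulas

$$
\mathbb P(p_1,p_2\ge a)=(1-2a)_+^{m-1},\qquad \mathbb E\max_jp_j=\frac{H_m}m,\qquad \mathbb E\sum_jp_j\log\frac1{p_j}=H_m-1. \tag{5}
$$

### A.2 Consequences of Assumption A

A random variable $Z$ has *variance proxy* $v$ if $\mathbb Ee^{s(Z-\mathbb EZ)}\le e^{vs^2/2}$ for all real $s$.

**Lemma A.2.** *Under Assumption A:*

1. *$\langle X,v\rangle$ has variance proxy $\langle v,\Lambda v\rangle$, and $\mathbb E(\partial_kU)^2\le\kappa/\lambda_k$.*
2. *The density of $(X^{(1)},\dots,X^{(m)})$ is at most $\prod_{k\le m}(\kappa/(2\pi\lambda_k))^{1/2}$.*
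3. *There are functions $\tau_k$ with values in $[\lambda_k/\kappa,\lambda_k]$ such that $\partial_k(\tau_k\rho)=-x^{(k)}\rho$.*
4. *On any line with unit direction $h$, the normalized restriction of $\rho$ has variance at least $1/(\kappa\langle h,\Lambda^{-1}h\rangle)$.*

*Proof.* By the inequality of Brascamp and Lieb (1976), every exponential tilt of $\mu$ has covariance at most $\Lambda$. Also $\mathbb E(\partial_kU)^2=\mathbb E\,\partial_k^2U$. This proves part 1.

The upper Hessian bound and the arithmetic-geometric mean inequality give

$$
\rho(x+h)+\rho(x-h)\ge2\rho(x)e^{-\kappa\langle h,\Lambda^{-1}h\rangle/2}.
$$

Integrating over $h\in\mathbb R^m$ and over the last $d-m$ coordinates of $x$ proves part 2.

Now let $e^{-u}$ be a probability density on $\mathbb R$ with mean $c$ and $0<a\le u''\le b$. The functions $u'(s)-a(s-c)$ and $b(s-c)-u'(s)$ are nondecreasing and have mean zero. Their integrals against $e^{-u}$ over $[x,\infty)$ are therefore nonnegative, that is,

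$$
\frac{e^{-u(x)}}b\le\int_x^\infty(s-c)e^{-u(s)}ds\le\frac{e^{-u(x)}}a .
$$

On lines parallel to $e_k$ we have $c=0$, which proves part 3. The middle term integrates in $x$ to the variance, which proves part 4. ∎

## B The Tie Density of a Local Minimizer

In this section Assumption A holds and $\nu$ is a local minimizer of $F_{n,0}$, with radius $\eta$.

### B.1 Optimality Conditions

Let $G(y)$ be the best value of a matching between $X_1,\dots,X_n$ and $y,Y_2,\dots,Y_n$. Put $\varphi(y)=\mathbb EG(y)$. Both functions are convex. The first lemma follows the usual argument for interaction energies (Balagué et al., 2013).

**Lemma B.1.** *The law $\nu$ has no atoms. Moreover, $\nu$-almost every $y$ is "stable", meaning that*

$$
\varphi(y+h)\le\varphi(y)+\langle y,h\rangle+\tfrac12|h|^2\qquad\text{for all }|h|\le\eta. \tag{6}
$$

*Proof.* Translate by $h$ a fraction $s$ of the mass in a Borel set $B$. The loss is a polynomial in $s$. Its derivative at $0$ is $\int_B[V(y+h)-V(y)]\,d\nu$, where $V(y)=|y|^2-2\varphi(y)$. This derivative is nonnegative for every $B$. Using a countable dense set of $h$ and the continuity of $V$, we obtain (6).

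An atom $y$ would be stable, so $\varphi(y+h)+\varphi(y-h)-2\varphi(y)\le|h|^2$. The corresponding second difference of $G$ is nonnegative. On the event $Y_2=y$ it is at least $\min_{a\ne b}|\langle X_a-X_b,h\rangle|$, because the two equal sites can swap partners. Its expectation is then of order at least $|h|$ along any fixed direction, a contradiction. ∎

**Lemma B.2.** *For every stable $y$ and every unit vector $h$,*

$$
y=n\,\mathbb E\int_{K_1}x\,d\mu(x),\qquad \Omega_y\big(\langle\cdot,h\rangle^2\big)\le2. \tag{7}
$$

*Proof.* Let $X_a$ be the partner of $y$ in the optimal matching. Then

$$
\Delta(v):=G(y+v)-G(y)-\langle X_a,v\rangle\ge0 .
$$

Comparing with (6) gives $\mathbb EX_a=y$, and $\mathbb E\Delta(v)\le|v|^2/2$ for $|v|\le\eta$. The samples are exchangeable, and almost surely $a=n$ exactly when $X_n\in K_1$. This proves the first identity.

Suppose $X_n=x\in K_1$. We may instead give $x$ to site $j$ and use the matching that omits $j$ for the other samples. With site $1$ moved to $y+v$, this has value $\ell_j(x)+\langle X_{b(j)},v\rangle$, while $G(y)=\ell_1(x)$. Taking $v=\pm sh$ and adding the two inequalities, we get

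$$
s^2\ge n\,\mathbb E\int_{K_1}\max_{j\ge2}\Big(s\,|\langle x-X_{b(j)},h\rangle|-(\ell_1-\ell_j)(x)\Big)_+d\mu(x).
$$

Fix a compact subset of the relative interior of each facet $K_1\cap K_j$. For small $s$, the inner collars of thickness $O(s)$ over these subsets are disjoint and lie in $K_1$. At depth $u$ in the $j$-th collar, $\ell_1-\ell_j=u|y_1-y_j|$, and

$$
\int_0^\infty\big(sc-u|y_1-y_j|\big)_+du=\frac{s^2c^2}{2|y_1-y_j|}\qquad(c\ge0).
$$

Divide by $s^2$, let $s\downarrow0$, and exhaust the facets. Fatou's lemma gives $1\ge\frac12\Omega_y(\langle\cdot,h\rangle^2)$. ∎

Write $D^*=\operatorname{ess\,sup}_\nu D$. In (8) and (9), all $n$ sites are drawn from $\nu$.

**Lemma B.3.** *If $2\lambda_kD^*<1$, then $Y^{(k)}=0$ almost surely. In addition, $\mathbb EY=0$ and, for every $k$,*

$$
\mathbb E\sum_i\int_{K_i}\big(x^{(k)}-y_i^{(k)}\big)^2d\mu=\operatorname{Var}X^{(k)}-\operatorname{Var}Y^{(k)}, \tag{8}
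$$

$$
\mathbb E\sum_{i<j}\bar w_{ij}\le\frac{D^*}2,\qquad \mathbb E\sum_{i<j}\bar w_{ij}\big(y_i^{(k)}-y_j^{(k)}\big)^2\le\kappa. \tag{9}
$$

*Proof.* The outer normal of $K_i$ on $K_i\cap K_j$ is $(y_j-y_i)/|y_j-y_i|$. By Lemma A.2(3) and the divergence theorem,

$$
\int_{K_i}x^{(k)}d\mu=\sum_{j\ne i}\big(y_i^{(k)}-y_j^{(k)}\big)\int\tau_k\,dw_{ij}. \tag{10}
$$

By (7), $|Y|\le n\mathbb E|X|$, so $M=\operatorname{ess\,sup}|Y^{(k)}|$ is finite. Equations (7) and (10) give $M\le2\lambda_kD^*M$. This proves the first claim.

By (7) and the symmetry of the sites, $\mathbb EY=\mathbb EX=0$ and

$$
\mathbb E\sum_iy_i^{(k)}\int_{K_i}x^{(k)}d\mu=\operatorname{Var}Y^{(k)}. \tag{11}
$$

Given the sites, each $p_i$ has mean $1/n$. Expanding the square now proves (8). In particular, $\operatorname{Var}Y^{(k)}\le\lambda_k$.

The first bound in (9) follows from (4) by symmetry. For the second, insert (10) into (11) and use $\tau_k\ge\lambda_k/\kappa$. ∎

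### B.2 Three Estimates on Ties

Put $\delta_j=|\Lambda^{1/2}(y_j-y_1)|$ and $T=\max_{j\ge2}1/\delta_j$. The first estimate says that a nearby site forces ties.

**Lemma B.4.** *For any fixed distinct sites,*

$$
n\,\mathbb E\sum_{j\ge2}\bar w_{1j}\ge\frac T{56\sqrt{\log(8n)}}.
$$

*Proof.* Let $W=\sum_{j\ge2}\bar w_{1j}$, and for $s\ge0$ let $P(s)=\mu(\max_j\ell_j-\ell_1\le s)$. Marginals of log-concave functions are log-concave (Prékopa, 1973), so $P$ is log-concave. Also $P(0)=p_1$. Slicing each $K_j$ by the level sets of $\ell_j-\ell_1$ gives $P'(0+)\le W$. Hence

$$
W\ge\frac{p_1}s\log\frac{P(s)}{p_1}\qquad(s>0).
$$

Fix $j$ with $1/\delta_j=T$. By (5), with probability at least $1/2$ both $p_1$ and $p_j$ are at least $1/(4n)$. We work on this event.

Under $\mu$, the function $Z=\ell_j-\ell_1$ has variance proxy $\delta_j^2$, and $\mu(Z\le0)\ge p_1$. Its mean is thus at most $\delta_j\sqrt{2\log(8n)}$. For $s=2\delta_j\sqrt{2\log(8n)}$ we get $\mu(Z>s)\le1/(8n)$. On $K_j$ the maximal function is $\ell_j$, so $P(s)\ge p_1+1/(8n)$.

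Since $p\log(1+c/p)$ increases in $p$, it follows that $W\ge\log(3/2)/(4ns)$. Finally, $\log(3/2)/(16\sqrt2)>1/56$. ∎

The second estimate says that little of the boundary of a cell lies near any one point. It uses the disjoint normal prisms of Nazarov (2003). For $2\le m\le d$ and $0<\theta\le\lambda_1$, put

$$
q(z)=\frac\kappa{2\theta}\sum_{k\le m}(z^{(k)})^2,\qquad B=2\sqrt{\kappa\log n}\ \prod_{k=2}^m\Big(\frac\theta{\lambda_k}\Big)^{1/2}. \tag{12}
$$

**Lemma B.5.** *Almost surely, for every $c\in\mathbb R^d$,*

$$
\sum_{j\ge2}\delta_j\int e^{-q(x-c)}\,dw_{1j}(x)\le B.
$$

*Proof.* Work in the coordinates $z=\Lambda^{-1/2}x$. Write $e^{-\Psi(z)}$ for the density of $z$ multiplied by $e^{-q(x-c)}$. The gradient of $\ell_j-\ell_1$ now has length $\delta_j$. By the coarea formula, the $j$-th summand is therefore the surface integral of $e^{-\Psi}$ over the $j$-th facet of the cell.

Let $u_j$ be the outer unit normal of this facet. The surface integral equals the integral of $(\partial_{u_j}\Psi)e^{-\Psi}$ over the prism $\{z+su_j:z\in\text{facet},\ s>0\}$. By convexity these prisms are disjoint up to null sets. The sum is thus at most

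$$
\int\max_j(\partial_{u_j}\Psi)_+\,e^{-\Psi}.
$$

We have $\nabla^2\Psi\preceq HI$ with $H=2\kappa\lambda_1/\theta$. For a unit vector $u$, it follows that

$$
\int e^{-\Psi}=\int e^{-\Psi(z-su)}dz\ge e^{-Hs^2/2}\int e^{s\,\partial_u\Psi}e^{-\Psi}.
$$

Under the normalized measure $e^{-\Psi}$, each $\partial_{u_j}\Psi$ is therefore centered with variance proxy $H$. The maximum of these $n-1$ variables and $0$ has mean at most $\sqrt{2H\log n}$. By Lemma A.2(2), $\int e^{-\Psi}\le\prod_{k\le m}(\theta/\lambda_k)^{1/2}$. The product of these two bounds is $B$. ∎

The third estimate counts the rivals. Let $S=\{b(j):j\ge2\}$.

**Lemma B.6.** *Fix any $y_1=y$ and draw the other sites from $\nu$. Then $\mathbb E|S|\le H_{n-1}$.*

*Proof.* Let $\pi(l)$ be the sample matched to site $l$ when site $1$ is omitted.

1. Form a directed graph on the sites, with an arc $i\to l$ for each $l\ge2$ and $i\ne l$. Give it the length $\langle X_{\pi(l)},y_l-y_i\rangle$, which is the value lost when $i$ takes the partner of $l$. All cycles have positive length, since $\pi$ is the unique optimum.

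   A matching that omits $j$ arises from $\pi$ through a path from $1$ to $j$ and some disjoint cycles. The optimal one therefore corresponds to a shortest path. If the first arc of that path is $1\to l$, then $b(j)=\pi(l)$. This arc is itself a shortest path to $l$, so $b(l)=\pi(l)$. Hence
   $$
   |S|\le\#\{l\ge2:\ b(l)=\pi(l)\}.
   $$

2. Condition on $X_1,\dots,X_N$ and fix $l$. The $N-1$ sites other than $1$ and $l$ divide $\mathbb R^d$ into cells $Q_1,\dots,Q_N$, such that one more site placed in $Q_b$ is matched to $X_b$. So $\pi(l)$ is the label of the cell containing $y_l$. The index $b(l)$ does not depend on $y_l$. Given everything except $y_l$, the probability that $\pi(l)=b(l)$ is thus at most $\max_b\nu(Q_b)$.

3. Let $Y,Y'$ be independent with law $\nu$. They are almost surely distinct, and $X_a-X_b$ has a density for $a\ne b$. Hence $\langle Y-Y',X_a-X_b\rangle\ne0$ almost surely. For almost every choice of the samples, $\langle Y,X_a-X_b\rangle$ therefore has no atoms.

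   Lemma A.1 now applies to $\xi=(\langle Y,X_b\rangle)_{b\le N}$, and (5) gives $\mathbb E\max_b\nu(Q_b)=H_N/N$. Summing over the $N$ values of $l$ completes the proof. ∎

### B.3 The Uniform Bound

**Proposition B.7.** *For every stable $y$, we have $D(y)\le4e\kappa/\theta_n^-$.*

*Proof.* Group the terms of (4) by the value of $b(j)$, and apply Lemma B.5 with $c=X_b$ to each group. This gives

$$
\Omega_y(e^{-q})\le nB\;\mathbb E\sum_{b\in S}\ \max_{j:\,b(j)=b}\frac1{\delta_j}. \tag{13}
$$

By (7), $\Omega_y(q)\le\kappa m/\theta$.

1. *Finiteness.* Let $\Omega'$ be the measure (4) conditional on all the sites. The conditional form of (13) and Lemma B.4 give
$$
\Omega'(e^{-q})\le n^2BT\le56n^2B\sqrt{\log(8n)}\ \Omega'(1).
$$
Since $1\le e^{-q}+q$, the mass $\Omega'(1)$ is almost surely finite. Take $m=2$ and $\theta$ so small that the last coefficient is at most $1/2$. Then $\Omega'(1)\le2\Omega'(q)$, and so $D(y)<\infty$. By Lemma B.4,
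$$
0<\mathbb ET\le56\sqrt{\log(8n)}\,D(y)<\infty. \tag{14}
$$

2. *The sum over rivals.* Put $\tau=2\mathbb ET$, so that $\mathbb P(T\le\tau)\ge1/2$. The $\delta_j$ are independent. Restricting to the event that exactly one $1/\delta_j$ exceeds $\tau$, we get
$$
\mathbb ET\ge\frac12\sum_j\mathbb E\big[\delta_j^{-1};\ \delta_j^{-1}>\tau\big].
$$
By Lemma B.6, the expectation in (13) is therefore at most
$$
\tau\,\mathbb E|S|+\sum_j\mathbb E\big[\delta_j^{-1};\ \delta_j^{-1}>\tau\big]\le2(H_{n-1}+1)\,\mathbb ET\le2\log(8n)\,\mathbb ET.
$$
Combining this with (12)–(14), for all admissible $m$ and $\theta$,
$$
\frac{\Omega_y(e^{-q})}{D(y)}\le n_*\prod_{k=2}^m\Big(\frac\theta{\lambda_k}\Big)^{1/2}. \tag{15}
$$

3. *Choice of parameters.* Take $m=\#\{k:\lambda_k>\theta_n^-\}$, which is at least $2$, and $\theta=\theta_n^-/e$. By (3), the right side of (15) equals $e^{-(m-1)/2}$. By Jensen's inequality, the left side is at least $\exp(-\kappa m/(\theta D(y)))$. Hence
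$$
D(y)\le\frac{2\kappa m}{(m-1)\theta}\le\frac{4e\kappa}{\theta_n^-}.\qquad∎
$$

## C Theorems 4.1 and 4.2

In both proofs all sites are drawn from $\nu$. We write $\|\nabla f\|_1$ and $\|\partial_kf\|_1$ for the total variations of distributional derivatives.

### C.1 Proof of Theorem 4.1

1. By Proposition B.7, $2D^*<22\kappa/\theta_n^-$. If $\lambda_k\le\theta_n^-/(22\kappa)$, Lemma B.3 gives $Y^{(k)}=0$. Both assertions then hold for this $k$.

2. Suppose instead that $1/\lambda_k<22\kappa/\theta_n^-$. Put $f_i=\rho\mathbf 1_{K_i}/p_i$. By (9), Lemma A.2(1) and Cauchy–Schwarz,
$$
\mathbb E\sum_ip_i\|\partial_kf_i\|_1=2\,\mathbb E\sum_{i<j}\bar w_{ij}\big|y_i^{(k)}-y_j^{(k)}\big|+\mathbb E|\partial_kU|\le\sqrt{2\kappa D^*}+\sqrt{\frac\kappa{\lambda_k}}\le2\kappa\sqrt{\frac{22}{\theta_n^-}}.
$$

3. The $k$-th marginal density of $f_i$ is at most $\frac12\|\partial_kf_i\|_1$. A density bounded by $M$ has variance at least $1/(12M^2)$. By (8) and Jensen's inequality,
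$$
\operatorname{Var}X^{(k)}-\operatorname{Var}Y^{(k)}\ge\mathbb E\sum_i\frac{p_i}{3\|\partial_kf_i\|_1^2}\ge\frac{\theta_n^-}{264\kappa^2}.
$$
Since $\operatorname{Var}X^{(k)}\le\lambda_k$, the proof is complete. ∎

**Remark C.1.** Inequality (14) and Proposition B.7 show that $\iint|y-y'|^{-1}d\nu\,d\nu$ is finite. This integral is infinite for every probability measure on a line. So no local minimizer is supported on a line.

### C.2 Proof of Theorem 4.2

Suppose the covariance is singular. Since $\mathbb EY=0$, there is a unit vector $h\in\operatorname{span}(e_1,\dots,e_k)$ with $\langle Y,h\rangle=0$ almost surely. We show that $\lambda_k<93\kappa^2\theta_n$.

1. *Ties are rare.* The cells are cylinders in direction $h$. Both the cells and the indices $b(j)$ depend only on the components of the samples orthogonal to $h$. Condition on these components, and disintegrate $w_{1j}$ along lines parallel to $h$.

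   Then $\langle x,h\rangle$ and $\langle X_{b(j)},h\rangle$ are independent. By Lemma A.2(4), each has variance at least $\lambda_k/\kappa$. So $\Omega_y(\langle\cdot,h\rangle^2)\ge2\lambda_kD(y)/\kappa$, and (7) gives $D^*\le\kappa/\lambda_k$.

2. *The cells have small perimeter.* Let $m=\#\{l:\lambda_l\ge\lambda_k/(2\kappa)\}$. By Lemma B.3, $\nu$ is supported on the span of the first $m$ coordinates, so we may regard the cells as subsets of $\mathbb R^m$. Let $\rho_m$ be the marginal density of $\mu$ on $\mathbb R^m$, and put $f_i=\rho_m\mathbf 1_{K_i}/p_i$. By (9) and Lemma A.2(1),
$$
\begin{aligned}
\mathbb E\sum_ip_i\|\nabla f_i\|_1&=2\,\mathbb E\sum_{i<j}\bar w_{ij}|y_i-y_j|+\|\nabla\rho_m\|_1\\
&\le\sqrt{2\kappa mD^*}+\Big(\sum_{l\le m}\frac\kappa{\lambda_l}\Big)^{1/2}\le2\kappa\sqrt{\frac{2m}{\lambda_k}}.
\end{aligned} \tag{16}
$$

3. *A partition into $n$ cells has large perimeter.* Let $\omega_m$ be the volume of the unit ball, and let $\operatorname{Ent}(f)=-\int f\log f$. For a probability density $f$ of bounded variation on $\mathbb R^m$, the isoperimetric Sobolev inequality and Jensen's inequality give
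$$
\|\nabla f\|_1\ge m\omega_m^{1/m}\|f\|_{m/(m-1)}\ge2\sqrt m\,e^{-\operatorname{Ent}(f)/m}.
$$
Here we used $\omega_m\ge(2/\sqrt m)^m$.

   Next, $\sum_ip_i\operatorname{Ent}(f_i)=\operatorname{Ent}(\rho_m)-\sum_ip_i\log(1/p_i)$. The first term is at most $\frac12\sum_{l\le m}\log(2\pi e\lambda_l)$. By (5), the subtracted sum has mean $H_n-1\ge\log n-\frac12$. Applying Jensen's inequality again,
$$
\mathbb E\sum_ip_i\|\nabla f_i\|_1\ge2\sqrt m\,\exp\Big(\frac1m\Big[\log n-\frac12-\frac12\sum_{l\le m}\log(2\pi e\lambda_l)\Big]\Big). \tag{17}
$$

4. Comparing (16) with (17) gives
$$
\log n\le\frac12\sum_{l\le m}\log\frac{4\pi e^2\kappa^2\lambda_l}{\lambda_k}\le R\Big(\frac{\lambda_k}{4\pi e^2\kappa^2}\Big).
$$
Therefore $\lambda_k\le4\pi e^2\kappa^2\theta_n<93\kappa^2\theta_n$. ∎

## D Theorem 4.3

The proof follows the converse and random coding arguments of rate-distortion theory (Cover and Thomas, 2006). We write $\lesssim$ for an inequality up to an absolute constant. Put

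$$
d_k=\min\{\lambda_k,t\},\qquad F^*=\sum_kd_k+\epsilon R(t).
$$

Note that $L\ge1$ and $r\le2R(t)\le2\log n$.

1. *Lower bound.* Let $\nu$ be a global minimizer. Draw the batches, draw a pair of indices from an optimal plan $\Gamma$, and call the selected points $(X,Y)$. They have laws $\mu$ and $\nu$. Put $\mathcal K=\mathbb E\sum\Gamma_{ij}\log(n^2\Gamma_{ij})$. Then
$$
F_{n,\epsilon}(\nu)=\mathbb E|X-Y|^2+\epsilon\mathcal K,\qquad I(X;Y)\le\mathcal K\le\log n.
$$
The first inequality is data processing, since uniformly drawn indices would give an independent pair. The second holds because $\Gamma_{ij}\le1/n$.

   Replacing each generated point $y$ by $\mathbb E[X\mid Y=y]$, while keeping $\Gamma$, lowers the objective by $\mathbb E|Y-\mathbb E[X\mid Y]|^2$. Hence $Y=\mathbb E[X\mid Y]$, and
$$
v_k:=\mathbb E(X^{(k)}-Y^{(k)})^2=\lambda_k-\operatorname{Var}Y^{(k)}.
$$
Gaussians maximize entropy for given variances, so $I(X;Y)\ge\frac12\sum_k\log(\lambda_k/v_k)$. Also $(2t-\epsilon)\mathcal K\le(2t-\epsilon)R(t)$, because either $2t=\epsilon$ or $R(t)=\log n$. With $u_k=v_k/d_k$, we obtain
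$$
F_{n,\epsilon}(\nu)-F^*\ge\sum_k\big[d_k(u_k-1)-t\log u_k\big]\ge t\sum_k(\sqrt{u_k}-1)^2. \tag{18}
$$
The last step uses that $u_k\le1$ whenever $d_k<t$, and that $u-1-\log u\ge(\sqrt u-1)^2$. It remains to find a model with loss at most $F^*+Ct\sqrt{rL}$.

2. *A test model.* Put $M=8\sqrt{rL}$, so that $2\le M\le r/3$. Since $R(t)-R(2t)\ge\frac12r\log2$, there is $s\in[t,2t]$ with $R(s)=R(t)-M$. The inequality $b-a\le s\log(b/a)$ for $0<a\le b\le s$ gives
$$
\sum_k\min\{\lambda_k,s\}\le\sum_kd_k+4tM. \tag{19}
$$
Let $\nu'$ be the centered Gaussian with diagonal covariance $(\lambda_k-s)_+$. Let $P$ be the law of $(X,Y)$, where $Y\sim\nu'$ and $X-Y$ is an independent centered Gaussian with diagonal covariance $\min\{\lambda_k,s\}$. Let $g=dP/d(\mu\otimes\nu')$ and $a_k^2=(1-s/\lambda_k)_+$, so that $\sum_ka_k^2\le r$.

   Under $P$, $\log g-R(s)$ has the law of $\sum_ka_kZ_kZ_k'$, where the $Z_k,Z_k'$ are independent standard normals. For $z^2\le1/2$ we have $\mathbb Ee^{zZZ'}=(1-z^2)^{-1/2}\le e^{z^2}$. The Chernoff bound with parameter $M/(4r)$ gives
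$$
P\big(\log g>R(t)-M/2\big)\le e^{-M^2/(16r)}=e^{-4L}. \tag{20}
$$

3. *A feasible plan.* Let $\tilde g$ equal $g$ off the event in (20) and $0$ on it. Thus $\tilde g\le ne^{-M/2}$. For batches from $\mu$ and $\nu'$, put $\Gamma^0_{ij}=\tilde g(X_i,Y_j)/n^2$.

   Given $X_i$, the quantity $n\sum_j\Gamma^0_{ij}$ has variance at most $e^{-M/2}\le e^{-4L}$. Its conditional mean lies in $[0,1]$ and, by (20), has average at least $1-e^{-4L}$. The same holds for columns. If $\mathcal E$ is the sum of the $\ell^1$ errors of the two marginals of $\Gamma^0$, it follows that $\mathbb E\,\mathcal E^2\le8e^{-4L}$.

   We round as in Altschuler et al. (2017): scale down the heavy rows, then the heavy columns, and add a nonnegative matrix that restores both marginals. The mass removed is at most $\mathcal E$, and the mass added is at most $2\mathcal E$. Call the result $\Gamma$.

   Any entry with $n^2\Gamma_{ij}>e^{R(t)}$ consists at least half of added mass. Therefore
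$$
\sum_{i,j}\Gamma_{ij}\log(n^2\Gamma_{ij})\le R(t)+4\mathcal E\log n. \tag{21}
$$

4. *Its cost.* Under $P$, the variable $\langle X,Y\rangle$ has $L^2$ norm $\lesssim\lambda_1r$. Under $\mu\otimes\nu'$ it has the law of $\sum_k\lambda_ka_kZ_kZ_k'$. By the exponential moment bound in step 2, $\max_{i,j}|\langle X_i,Y_j\rangle|$ thus has $L^2$ norm $\lesssim\lambda_1\sqrt r\log n$. Cauchy–Schwarz, (20) and $\|\Gamma-\Gamma^0\|_1\le3\mathcal E$ now give
$$
\Big|\mathbb E\sum_{i,j}\Gamma_{ij}\langle X_i,Y_j\rangle-\mathbb E_P\langle X,Y\rangle\Big|\lesssim\lambda_1(\log n)^2e^{-2L}\le t.
$$
Since $\Gamma$ is feasible, its expected transport cost is within $O(t)$ of $\mathbb E_P|X-Y|^2=\sum_k\min\{\lambda_k,s\}$. Together with (19), (21) and $\epsilon\le2t$, this yields
$$
F_{n,\epsilon}(\nu)\le F_{n,\epsilon}(\nu')\le F^*+4tM+O(t).
$$
Combining this with (18) proves the theorem. ∎
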